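# A Nested Feature Map for Learning Several Convex Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every classifier determined by $k$ convex polytopes in $\mathbb R^d$, each with $F$ facets and margin $\gamma$, can be PAC learned under an arbitrary distribution in time $\exp(\sqrt d\cdot\mathrm{poly}(k,\log(dF/\gamma)))$. The classifier may be any Boolean function of the polytopes, and may even use a different halfspace on each region they form. Exponents of order $\sqrt d$ were known for one polytope and for a few halfspaces, but not, to our knowledge, for the union of two polytopes. The power of $d$ matches the statistical query lower bound for one polytope. The algorithm embeds the data through a nested system of cuts, computed without labels. We prove that some cell of this system always lies almost entirely inside or outside each polytope.

## 1 Introduction

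An explicit feature map is judged on two counts: (1) the decision regions that it exposes to a linear method, and (2) the number of coordinates that it needs. Gottlieb, Kaufman, Kontorovich, Nivasch and Pele (2020) built such a map from nested simplices, with the aim of capturing one or several convex bodies, however many facets they have. Their guarantee requires $2^{O(d)}\log^2(1/\varepsilon)$ rounds of subdivision, so it is confined to fixed dimension.

In high dimension, square-root exponents have recently been obtained in two cases. Alman, Patel and Servedio (2026) learn any function of very few halfspaces. Patel and Vempala (2026) learn a single polytope with many facets and a margin. Neither result covers the union of two polytopes with $d$ facets each. There are too many halfspaces for the first. The second needs examples known to lie in the polytope, and a positive label does not reveal which polytope contains the point.

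**Our contribution.** We learn arbitrary functions of $k$ polytopes in time
$$\exp\big(\sqrt d\cdot\mathrm{poly}(k,\log(dF/\gamma))\big)\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta))$$
(Theorem 3 and Corollary 1). This is $2^{\tilde O(\sqrt d)}$ for polylogarithmically many polytopes with quasi-polynomially many facets and inverse quasi-polynomial margin. It remains subexponential for $d^{a}$ polytopes with $2^{d^a}$ facets each, where $a>0$ is a small constant.

The features are the cells of a nested system of cuts (Section 2). About $\sqrt d$ cuts suffice to push a distribution across one facet. The difficulty is that heavy tails may then carry it to a place where the other polytopes are no longer under control. We therefore show that, at similar cost, any facet can be given a nearly Gaussian moment generating function (Theorem 1). A local search that adds and withdraws pushes then settles all $k$ polytopes at once (Section 3). Section 4 derives the learning algorithm.

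### 1.1 Related Work

**Few halfspaces.** Alman, Patel and Servedio (2026) learn functions of $m$ halfspaces in time $2^{\sqrt d(\log d)^{O(m)}}$. Unlike ours, their result needs no margin. We follow their plan of finding a large region on which the target is nearly constant and then boosting. Lu (2026) obtains $2^{O(\sqrt d)}$ for intersections of two halfspaces. Agnostic learning of compositions of halfspaces is studied by different methods in arXiv:2612.42369.

**One polytope.** The margin algorithms of Klivans and Servedio (2008) and Gottlieb, Kaufman, Kontorovich and Nivasch (2018) are exponential in $F$ or in a power of $1/\gamma$. Patel and Vempala (2026) achieve $\exp(O(\sqrt{d\log(1/\gamma)\log F}))$, up to polynomial factors. For $k=1$ their logarithmic factors are better than ours.

**Lower bounds.** Statistical query algorithms need $2^{\tilde\Omega(\sqrt d)}$ queries for a single polytope with polynomial weights (Klivans and Sherstov, 2007). For $k\le d$ our class contains all Boolean functions of $k$ coordinates, so every learner needs $\Omega(2^k)$ examples.

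**Borrowed techniques.** Random cuts at square-root cost appear in Lovett (2016), Rothvoss (2014), and Barak, Kothari and Steurer (2017). Controlling a covariance through third moments comes from stochastic localization (Eldan, 2013). Charging conditioning to a loss of variance comes from correlation rounding (Barak, Raghavendra and Steurer, 2011). Our framing step combines outlier removal (Dunagan and Vempala, 2004) with the truncation of Lyubarskii and Vershynin (2010). The local search is modeled on Bang (1951), and the appendix uses Maurey's empirical method.

## 2 The nested cut system

We work on the grid $\Omega=\{-W,\dots,W\}^d$. Section 4 reduces the margin setting to this one. A *facet* is an affine function $P(x)=\langle w,x\rangle-b$ whose coefficients are integers of absolute value at most $W$. Thus $|P|\le N:=2dW^2$ on $\Omega$. A *polytope* is a set defined by at most $F$ inequalities $P\le0$. Put
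$$\lambda=\lceil\lambda_0+k+\log(dWF)\rceil,\qquad \tau=e^{-\lambda^2},\qquad T=\sqrt d,\qquad q=3k.$$
The notation $O^*(\cdot)$ hides a factor $\lambda^{O(1)}$. All hidden constants are absolute, and $\lambda_0$ is an absolute constant that is large compared with them. Logarithms are natural. For a measure $\rho$ we write $\rho[f]=\int f\,d\rho$. Running times count real arithmetic operations, with a polynomial charge for a symmetric eigendecomposition.

### 2.1 Nested embedding

Let $\mu$ be uniform on a multiset $X$ of $n$ points of $\Omega$. We define a rooted tree. A *node* consists of a function $\omega:\Omega\to[0,1]$ of positive *mass* $\mu[\omega]$, together with $k$ *registers*. Each register is a list of functions $\Omega\to[-1,1]$. At the root, $\omega\equiv1$ and the registers are empty.

A node has the distribution $\nu=\omega\mu/\mu[\omega]$, and we set
$$\Sigma=\operatorname{Cov}_\nu(x)+\tau I,\qquad y=\Sigma^{-1/2}(x-\nu[x]),\qquad K(v)=\nu[\langle v,y\rangle yy^\top].$$
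Then $\nu[y]=0$, $\nu[yy^\top]\preceq I$ and $|y|\le1/\tau$.

For an affine function $L$, let $m$ be its mean, $\kappa$ its third central moment, and $s^2=1+\operatorname{Var}_\nu L$. Call $L$ *tame* if $|\nabla L|\le e^{2\lambda}$. A tame function satisfies
$$L=m+\langle v,y\rangle,\qquad v=\Sigma^{1/2}\nabla L,\qquad |v|\le s.\tag{1}$$

A node is *stable* if $\|K(v)\|_F^2\le T$ for all unit vectors $v$.

**Lemma 1.** At an unstable node one can find, in polynomial time, a halfspace $S$ with $p=\nu(S)\in[\tau^5,1/2]$ such that $D_S=\nu[(1_S-p)yy^\top]$ satisfies $\|D_S\|_F^2\ge pT/(16\lambda^4)$.

*Proof.* Let the unit vector $v$ maximize the quadratic form $\|K(v)\|_F^2$, and put $u=\langle v,y\rangle$. Then
$$K(v)=\int_0^{1/\tau}\big(D_{\{u>t\}}-D_{\{u<-t\}}\big)\,dt.$$
Both sets have probability at most $\min(1,t^{-2})$, and $\int_0^{1/\tau}\min(1,t^{-1})\,dt\le2\lambda^2$. Hence one of these sets has $\|D_S\|_F^2>\nu(S)T/(16\lambda^4)$. If $\nu(S)>1/2$, take its complement. Finally, $\|D_S\|_F\le2p/\tau^2$ gives $p\ge\tau^5$. ∎

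At a stable node, the third moments have small nets. The proof is in the appendix.

**Lemma 2.** At a stable node, for each integer $1\le t\le1/\tau$ one can list a set $\mathcal N_t$ of $e^{O^*(t)}$ vectors with the following property. For all $|v|,|v'|\le1$, some member of $\mathcal N_t$ lies within $\lambda^2\sqrt{T/t}$ of $K(v)v'$.

Fix a $2\lambda^2$-wise independent multiset $\mathcal Z\subset\{\pm1\}^d$ of size $e^{O^*(1)}$, using the standard polynomial construction. The edges leaving a node are the outcomes of the following random experiment. One of four types is chosen uniformly. Further choices are uniform unless specified, and outcomes that are undefined or have mass zero are omitted.

1. **Stabilize.** Split $\Omega$ recursively by Lemma 1 until the restriction of $\omega$ to every part is stable. This terminates because supports shrink. Choose a part $S$ with probability $\nu(S)$, and multiply $\omega$ by $1_S$.
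2. **Pin** (at stable nodes). Choose $t\le1/\tau$, a member of $\mathcal N_t$, and an integer $i$ with $|i|\le\tau^{-2}+1$. Normalize the vector to a unit vector $u$. Restrict $\omega$ to the slab $\lfloor\langle u,y\rangle/\tau\rfloor=i$.
3. **Frame.** Choose $j\in\{0,\dots,k\}$. If $j=0$, restrict $\omega$ to the *outliers* $\{|y|^2>4d\}$. Otherwise restrict it to the remaining points, and overwrite register $j$ as described below.
4. **Tilt.** Choose a sign and a function $a$ from one of the registers. Multiply $\omega$ by $(1\pm a)/2$.

To fill a register, put $b=8\lambda\sqrt d$. For $z\in\mathcal Z$, let $a_z$ be $\langle z,y\rangle/b$ clipped to $[-1,1]$, and let $r=y-b\,\mathbb E_z[a_zz]$. When $|y|^2\le4d$, Bessel's and Khintchine's inequalities give
$$|r|^2\le\mathbb E_z\big[\langle z,y\rangle^2\,1_{|\langle z,y\rangle|>b}\big]\le b^2\,8^{-\lambda^2}\le1.$$
The register stores the constant $1$, the functions $a_z$, and the coordinates of $r$, all set to zero on the outliers.

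A register *holds $L$ with weight $R$* if, on the support of $\nu$, the function $L$ is a linear combination of its entries with coefficients of $\ell_1$-norm at most $R$. By (1) and $y=b\,\mathbb E_z[a_zz]+r$, a newly filled register holds every tame $L$ with weight
$$|m|+(b+\sqrt d)s,\tag{2}$$
where $m$ and $s$ are computed at the parent. This persists until the register is overwritten.

An edge of probability $\pi$ has *length* $\log(1/\pi)\ge\log4$. The length of a node is that of its path from the root. At each depth, at most $e^c$ nodes have length at most $c$. So there are at most $e^{2c}$ such nodes, and they can be built deterministically in time $e^{O(c)+O^*(1)}\mathrm{poly}(n)$. The *nested embedding* is
$$\phi_X(x)=\frac{e^{-c}}{W\sqrt{d+1}}\Big(\omega(x)\,(1,x)\Big)_{\text{nodes of length}\le c}.\tag{3}$$
It satisfies $|\phi_X(x)|\le1$ and uses no labels.

### 2.2 Weights, hyperplanes and level sets

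To prove that useful nodes exist, we use random walks down the tree. These walks may depend on the unknown polytopes, since they occur only in the analysis.

Fix a set $G$, the *anchor*, and represent a node with $\nu(G)>0$ by the measure $\rho=\nu/\nu(G)$. Thus $\rho(G)=1$ and $\nu\le\rho$. The *cost* of an edge $\omega\to\omega'$ is its length plus $\log(\mu[\omega1_G]/\mu[\omega'1_G])$.

Given a stabilizing or pinning partition, a walk enters the part $S$ with probability $\nu(S\mid G)$. Then $\mathbb E\rho'\le\rho$. By Gibbs' inequality, the expected cost is at most twice the expected length. Tilts are handled as follows.

**Lemma 3.** Suppose that $L$ vanishes on $G$ and is held with weight $R$. For either sign there is a random step of expected cost $O^*(1)$ with
$$\mathbb E\rho'\le(1\pm L/R)\rho\le e^{\pm L/R}\rho.$$

*Proof.* Write $\pm L/R=\sum_i\pi_ia_i$, where $\pi$ is a probability vector and each $a_i$ is a register entry or its negative. Let $u_i=1+\rho[a_i1_G]$. Then $\sum_i\pi_iu_i=1$. Multiply $\omega$ by $(1+a_i)/2$ with probability $\pi_iu_i$, so that $\rho'=(1+a_i)\rho/u_i$. The inequality follows. The edge has length $O^*(1)$, and the rest of the expected cost is $\sum_i\pi_iu_i\log(2/u_i)\le1$. ∎

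For a tame $L$, define
$$V=\log\big(\rho[1]^2s^2\big),\qquad D=\log\big(\rho[1]^{d+1}\det\Sigma\big),\qquad H=V+\frac{D}{d+1}+\log\rho[1].$$
Here $V$ and $D$ are the log-determinants of the $\rho$-integrals of the positive definite matrices
$$\begin{pmatrix}1&L\\L&1+L^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&x^\top\\x&xx^\top+\tau I\end{pmatrix}.$$
So all three terms of $H$ are concave and increasing in $\rho$, and none increases in expectation under a partition. Also,
$$|H-4\log\rho[1]|\le2\lambda^2.\tag{4}$$

The next lemma removes skewness and charges the cost to $H$.

**Lemma 4 (straightening).** Let $L$ be tame and $e^{-\lambda/2}\le\eta\le1$. There is a walk along stabilizing and pinning edges, with $\mathbb E\rho'\le\rho$, that ends at a stable node where $|\kappa|\le\eta s^3$. Its expected cost is at most
$$O(1)+O^*(T/\eta^2)\,\big(H(\rho)-\mathbb EH(\rho')\big).$$

*Proof.* We stabilize, stop if $|\kappa|\le\eta s^3$, and otherwise pin and repeat.

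*Stabilizing.* Consider one split from Lemma 1, and put $g=\nu(S\mid G)$. Its expected contribution to the length is
$$g\log\tfrac1p+(1-g)\log\tfrac1{1-p}=O^*(g+p).$$
In the coordinates $(1,y)$, the matrix defining $D$ becomes a matrix $B(x)$ with $\nu[B]=I$. Let $\alpha_0,\dots,\alpha_d\in(0,1)$ be the eigenvalues of $\nu[1_SB]$. The lower right block of $\nu[1_SB]-pI$ is $D_S$, so $\sum_i(\alpha_i-p)^2\ge\|D_S\|_F^2$.

Write $\mathrm{kl}$ for binary relative entropy. The expected drop of $D$ is $\sum_i\mathrm{kl}(g,\alpha_i)$, and that of $\log\rho[1]$ is $\mathrm{kl}(g,p)$. By Pinsker's inequality, the expected drop $\Delta$ of $H$ satisfies
$$\Delta\ge\frac2{d+1}\sum_i(g-\alpha_i)^2+2(g-p)^2\ge\frac{\sum_i(\alpha_i-p)^2}{d+1}\ge\frac{pT}{16\lambda^4(d+1)}.$$
Moreover, $g\le\mathrm{kl}(g,p)+\log(1+(e-1)p)\le\Delta+2p$. Hence $g+p=O^*(T)\Delta$, as required.

*Pinning.* Take $v$ from (1), and put $\hat v=v/s$ and $M=K(\hat v)$. Then $\|M\|\le\sqrt T$ and $|\hat v^\top M\hat v|>\eta$. Let $\Pi_r$ project onto the eigenvectors of $M$ whose eigenvalues have absolute value at least $r$. We have
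$$\eta<\int_0^{\sqrt T}|\Pi_r\hat v|^2\,dr,\qquad \log(2\sqrt T/\eta)\le\lambda.$$
Thus for some $r\in[\eta/2,\sqrt T]$, the number $a=|\Pi_r\hat v|^2$ satisfies $ra\ge\eta/(2\lambda)$. In particular, $a\ge e^{-\lambda}$.

The vector $r\,\Pi_r\hat v/\sqrt a$ equals $Mv'$ for some $|v'|\le1$. Lemma 2 approximates it within $r\sqrt a/2$ using
$$t=\lceil4\lambda^4T/(r^2a)\rceil\le32\lambda^6Ta/\eta^2\le1/\tau.$$
The normalized approximation $u$ has $\langle u,\hat v\rangle\ge\sqrt a/3$. Therefore
$$\operatorname{Cov}_\nu(\langle u,y\rangle,L)=u^\top(I-\tau\Sigma^{-1})v\ge s\sqrt a/3-\sqrt\tau\,|\nabla L|.$$
After $\langle u,y\rangle$ is rounded down to a multiple of $\tau$, this covariance is still at least $s\sqrt a/4$, and the standard deviation of the rounded variable is at most $1+\tau$. So the slabs explain at least $s^2a/20$ of the variance of $L$.

Let slab $i$ have probability $p_i$, probability $g_i$ given $G$, and parameter $s_i$. Then $\sum_ip_is_i^2\le(1-a/20)s^2$. By Jensen's inequality, the expected drop of $V$ is
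$$\sum_ig_i\log\frac{g_i}{p_i}+\sum_ig_i\log\frac{g_is^2}{p_is_i^2}\ge\frac a{20}.$$
This pays for the pin, whose length is $O^*(t)=O^*(Ta/\eta^2)$, and for the term $\log 4$ in the length of the next stabilizing edge. Each pin shrinks the support, so the walk ends. ∎

Lemma 4 controls one cumulant of one distribution. We now control it under a whole range of exponential reweightings simultaneously, while keeping an arbitrary penalty $\varphi$ in check.

**Theorem 1.** Let $L$ be tame and vanish on $G$, let $\varphi\ge1$, and fix a register $j$. Suppose that $\rho[e^{|L|}]$ and $\rho[\varphi]$ are at most $e^{\lambda^3}$. Then a path of cost $O^*(\sqrt d)$, which changes no other register, leads to a node $\rho'$ such that:

1. $\rho'[\varphi]\,\rho'[1]\le30\,\rho[\varphi]\,\rho[1]$.
2. Register $j$ holds $L$ with weight $O^*(\sqrt d)$.
3. On $[-q,q]$, the function $\psi(\beta)=\log\rho'[e^{\beta L}]$ satisfies $0\le\psi\le O^*(1)$ and $|\psi'''|\le q^{-3}$.

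*Proof.* We first fill the register. While the outliers carry at least half the mass of $G$, move to them. They have probability at most $1/4$. So each move at least halves $\rho[1]$, and at most doubles the integral of any nonnegative function. There are at most $\log_2\rho[1]$ such moves. Then fill register $j$, which again at most doubles every such integral.

This costs $O^*(1)$, multiplies $\rho[\varphi]\rho[1]$ by at most $4$, and keeps $\rho[e^{|L|}]\le e^{3\lambda^3}$ throughout. In particular $\nu[L^2]=O(\lambda^6)$ throughout. By (2), the register holds $L$ with weight $R=O^*(\sqrt d)$.

Set
$$A_0=\lambda^{27},\qquad h=A_0^{-2},\qquad A=A_0^6,\qquad\eta=A^{-4},$$
and round $R$ up to a multiple of $1/\eta$. A *grid point* is a multiple of $\eta$ in $[-q-1,q+1]$. A *test* is an integral $I=\rho[fe^{\beta L}]$, where $\beta$ is a grid point and $f$ is one of
$$1,\qquad1+L^2,\qquad2+L^4,\qquad2+L^4+L,\qquad2+L^4+L^3.$$
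These five functions are at least $1$, and $L$ vanishes on $G$, so every test is at least $1$. With $\ell(I)=\log(1+\log I)$, define
$$\Phi(\rho)=\log\rho[\varphi]+\log\rho[1]+\frac{\log\rho[e^{|L|}]}{3\lambda^3}+\eta^2\sum_{\text{tests}}\ell(I).$$
Every term is nonnegative, concave and increasing. At present each of the last two terms is at most $1$, and $\Phi\le3\lambda^3$.

Let $c_1=O^*(\sqrt d)$ be large enough for the walks in Lemmas 5 and 6 below. Suppose that some walk without framing edges has expected cost at most $c_1$, and satisfies $\mathbb E\rho'\le\rho$ and $\mathbb E\Phi(\rho')\le\Phi(\rho)-\eta^5$. Then one of its outcomes satisfies
$$\Phi(\rho')+\frac{\eta^5}{2c_1}\cdot\mathrm{cost}\le\Phi(\rho)-\frac{\eta^5}2.$$
Move there and repeat. After total cost $O^*(c_1)$ we reach a node, again called $\rho$, from which no such walk exists. Since $\Phi$ has not increased, this node satisfies items 1 and 2, and
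$$\rho[e^{|L|}]\le e^{9\lambda^6}.\tag{5}$$
It remains to prove item 3 at this node.

An *excursion* is a walk from $\rho$ made of straightenings and steps of Lemma 3. Its *net tilt* $\beta$ changes by $\pm1/R$ at each such step, and we require $|\beta|\le q+1$. The measure $\tilde\rho=e^{-\beta L}\rho'$ is a pointwise supermartingale. We can append $|\beta|R$ steps to return to net tilt zero. If the completed walk has expected cost at most $c_1$, then concavity and the choice of $\rho$ give $\mathbb E\Phi(\tilde\rho)\ge\Phi(\rho)-\eta^5$ at the end of the excursion. No term of $\Phi$ increases in expectation. Hence, for every test,
$$\mathbb E\tilde I\le I,\qquad\mathbb E\,\ell(\tilde I)\ge\ell(I)-\eta^3,\tag{6}$$
where $\tilde I$ is the test evaluated at $\tilde\rho$.

The inequality $\ell(\tilde I)\le\ell(I)+\log(\tilde I/I)/(1+\log I)$ gives two consequences.

**(a)** *If $\log I\le3A$, then $|\tilde I/I-1|\le\eta$ with probability at least $0.95$.* Indeed, for $r=\tilde I/I$, (6) gives $\mathbb E[r-1-\log r]\le\eta^3(1+3A)$. The integrand is nonnegative, and is at least $\eta^2/4$ when $|r-1|>\eta$.

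**(b)** *If $1\le J\le e^{3A}$ and $\tilde I\le J$ with probability at least $1/2$, then $I\le6J$.* Otherwise Jensen's inequality gives
$$\mathbb E\,\ell(\tilde I)\le\frac{\ell(J)+\ell(2I)}2\le\ell(I)-\frac{\log(I/2J)}{2(1+\log I)}\le\ell(I)-\frac1{2(2+\log2J)},$$
contrary to (6).

Let $\nu_\beta$ be the probability measure proportional to $e^{\beta L}\rho$.

**Lemma 5.** Let $\beta\in[-q,q]$ be a grid point with $\psi(\beta)\le A_0$ and $\nu_\beta[1+L^2]\le A_0$. Put $U=\rho[(1+L^2)e^{\beta L}]$. Then $\rho[(1+L^2)e^{(\beta\pm2h)L}]\le600\,U$.

*Proof.* The two signs are symmetric, so take the plus sign. Put $Z=e^{\psi(\beta)}$. Go to net tilt $\beta$ by Lemma 3. Then alternate straightening, with parameter $\eta$, and single forward steps. Halt after a straightening if $\rho'[1+L^2]>100U$, if $\rho'[1]<Z/4$, or if the net tilt has reached $\beta+2h$.

At a straightened node where we continue, $m^2+s^2\le400A_0$ and $|\kappa|\le s^3$. The derivative of $H((1+tL)\rho')$ at $t=0$ is
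$$4m+\kappa/s^2+\operatorname{tr}K(v)/(d+1).$$
This is $O(\sqrt{A_0})$, since stability gives $|\operatorname{tr}K(v)|\le s\sqrt{dT}$. By concavity, each forward step raises $\mathbb EH$ by $O(\sqrt{A_0}/R)$. By (4), $\mathbb EH\le4A_0+2\lambda^2$ before the first straightening, and $H\ge-2\lambda^2$ always. The charges in Lemma 4 therefore telescope, and the expected cost is $O^*(\sqrt d)$. So (a) and (b) apply.

A forward step raises the expectation of $\rho'[1+L^2]$ by at most $\rho'[L+L^3]/R=O(A_0^{3/2}U/R)$. There are at most $2hR$ such steps, so the final expectation is at most $2U$. Thus the first halting condition occurs with probability at most $0.02$.

By (a), with probability at least $0.9$ we have $\tilde\rho[e^{\beta L}]\ge Z/2$ and $\tilde\rho[(1+L^2)e^{\beta L}]\le2U$. In that event Jensen's inequality gives $\rho'[1]\ge(Z/2)e^{-4h\sqrt{A_0}}\ge Z/4$, which excludes the second condition.

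So with probability above $1/2$ we reach $\beta+2h$ with $\rho'[1+L^2]\le100U$. Apply (b) with $J=100U$. ∎

**Lemma 6.** If a grid point $\beta$ has $\psi(\beta)\le A$ and $\nu_\beta[L^4]\le A$, then $|\psi'''(\beta)|=O(1/A)$.

*Proof.* Go to net tilt $\beta$ and straighten once. By (4) and Lemma 4, the expected cost is $O^*(\sqrt d)$. By (a), some outcome preserves all five tests at $\beta$ within a factor $1\pm\eta$. Each of $L,L^2,L^3$ is a difference of two test functions. So the first three moments of $L$ at this outcome differ from those under $\nu_\beta$ by $O(\eta A)$, and its third central moment differs from $\psi'''(\beta)$ by $O(\eta A^3)$. That central moment has absolute value at most $\eta s^3=O(\eta A^2)$. ∎

We finish by induction outward from $0$. Suppose that $|\psi'''|\le q^{-3}$ strictly between $0$ and some multiple $\beta\in[-q,q]$ of $h$. By (5), $\psi(0)=O(\lambda^6)$ and $\nu_0[L^2]=O(\lambda^{12})$. Taylor's formula then gives $\psi(\beta)\le A_0$ and
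$$\nu_\beta[1+L^2]=1+\psi'(\beta)^2+\psi''(\beta)\le A_0,$$
so Lemma 5 applies. For $|\beta'-\beta|\le h$ we have
$$(1+L^4)e^{\beta'L}\le O(h^{-2})(1+L^2)\big(e^{(\beta+2h)L}+e^{(\beta-2h)L}\big),$$
and $\psi(\beta')\ge\psi(\beta)-1$ by Jensen's inequality. Hence $\psi(\beta')\le A$ and $\nu_{\beta'}[L^4]\le A$. In particular, $|\psi''''|=O(A)$ on $[\beta-h,\beta+h]$. Lemma 6 and interpolation between grid points give $|\psi'''|=O(1/A)\le q^{-3}$ on this interval. This completes the induction. Finally, $\psi\ge0$ because $L$ vanishes on $G$. This proves item 3 and Theorem 1. ∎

## 3 Isolating a region of several polytopes

Polytopes $C_1,\dots,C_k$ divide $\Omega$ into at most $2^k$ *regions*, according to which of them contain a point. We show that the nested system, although built without knowledge of the polytopes, contains a cell concentrated on one region.

**Theorem 2.** There is $c=O^*(\sqrt d)$ with the following property. For every multiset $X$ and all polytopes $C_1,\dots,C_k$, some node of length at most $c$ and mass at least $e^{-c}$ gives probability at least $1-e^{-3\lambda}$ to a single region.

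*Proof.* Call a descendant *near* if the path to it has length $O^*(\sqrt d)$ and retains a fraction $e^{-O^*(\sqrt d)}$ of the mass. A path of cost $O^*(\sqrt d)$ leads to a near descendant whenever its anchor starts with $\nu(G)\ge e^{-O^*(\sqrt d)}$.

We need two operations. The first finds a scale at which a violated facet has a large exponential moment but light tails.

**Lemma 7.** Let $P$ be a facet with $\nu(P\ge1)\ge e^{-5\lambda}$, let $\chi$ be a positive function, and fix a register $j$. There are $\theta>0$ and a near descendant $\nu'$ such that $L=\theta P$ satisfies
$$\nu'[\chi]\le e^{O(\lambda)}\nu[\chi],\qquad\nu'[e^L]\ge e^{\lambda^2-O(\lambda)},\qquad\nu'[e^{q|L|}]\le e^\Lambda,$$
where $\Lambda=O^*(1)$. Register $j$ holds $L$ with weight $O^*(\sqrt d)$, and the other registers are unchanged.

*Proof.* Choose an integer $p\ge1$ such that $G=\{P=p\}$ has probability at least $e^{-5\lambda}/N$. Put $\varphi=1+\chi/\nu[\chi]$, so that $\rho[\varphi]=2\rho[1]=e^{O(\lambda)}$.

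Start with $\theta=1/(2N)$, for which $|\theta(P-p)|\le1$. Apply Theorem 1 to $\theta(P-p)$. Stop if $\psi(1)+\theta p\ge\lambda^2$, and otherwise double $\theta$ and repeat. Since $\psi\ge0$, we always have $\theta p\le2\lambda^2$. So the functions are tame and there are $O(\lambda)$ rounds. By item 1 of Theorem 1, $\rho[1]\le\rho[\varphi]\le e^{O(\lambda)}$ throughout.

We must check the remaining hypothesis of Theorem 1 after a doubling. In that case $0\le\psi\le\lambda^2$ on $[0,1]$, by convexity. By item 3, $\psi$ is within $1$ of a quadratic polynomial on $[-q,q]$. A quadratic that is $O(\lambda^2)$ on $[0,1]$ is $O(\lambda^2)$ at $\pm2$. Therefore $\rho[e^{2\theta|P-p|}]\le e^{\psi(2)}+e^{\psi(-2)}\le e^{\lambda^3}$.

At the end, $\nu'[\varphi]\le\rho'[\varphi]\le e^{O(\lambda)}$ and $\nu'[e^L]=e^{\psi(1)+\theta p}/\rho'[1]$. Also $\nu'[e^{q|L|}]\le e^{q\theta p}(e^{\psi(q)}+e^{\psi(-q)})$. Adding the constant $\theta p$ increases the weight by at most $2\lambda^2$. ∎

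The second operation carries out an exponential reweighting.

**Lemma 8.** Let $L$ be a real multiple of a facet, held with integer weight $R=O^*(\sqrt d)$, and let $\chi$ be a positive function. Some near descendant, with the same registers, satisfies
$$\nu'[\chi e^{-L}]\le e^{O(\lambda)}\,\nu[\chi]/\nu[e^L].$$

*Proof.* Choose a level set $G=\{L=l\}$ with $e^l\nu(G)\ge\nu[e^L]/(2N+1)$. Since $|L|\le R$ on the support, $\nu(G)\ge e^{-2R}/(2N+1)$. The function $L-l$ is held with weight $2R$. Taking $2R$ steps of Lemma 3 gives $\mathbb E\rho'\le e^{L-l}\rho$, and so
$$\mathbb E\,\nu'[\chi e^{-L}]\le e^{-l}\nu[\chi]/\nu(G)\le(2N+1)\,\nu[\chi]/\nu[e^L].$$
By Markov's inequality, in some outcome both this integral and the cost are at most three times their expectations. ∎

We now run a local search from the root. Each index $j$ is either inactive or active. An active index has a function $L_j$, held in register $j$, that is a positive multiple of a facet of $C_j$. We also maintain a positive function $\chi$ and the potential $\Psi=-\log\nu[\chi]$. Initially all indices are inactive and $\chi=1$. We perform either of the following moves for as long as one applies.

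**Insertion.** Suppose that $j$ is inactive and $\nu(C_j)<1-e^{-4\lambda}$. Then some facet of $C_j$ satisfies the hypothesis of Lemma 7, which yields $\nu'$ and $L$. Replace $\chi$ by $\chi+\nu'[\chi]\,e^{q|L|-\Lambda}$. This at most doubles $\nu'[\chi]$. Then apply Lemma 8 to $L$, multiply $\chi$ by $e^{-L}$, and activate $j$ with $L_j=L$. The potential rises by at least $\lambda^2-O(\lambda)\ge3\lambda^2/4$.

**Withdrawal.** Suppose that $j$ is active and $\nu[e^{-L_j}]>e^{-4\lambda}$. Apply Lemma 8 to $-L_j$, multiply $\chi$ by $e^{L_j}$, and deactivate $j$. The potential falls by at most $O(\lambda)\le\lambda^2/4$.

Withdrawals never outnumber insertions, so after $t$ moves
$$\Psi\ge t\lambda^2/4.\tag{7}$$

We claim that $\Psi=O^*(1)$ after every move. Let $\nu$ be the current distribution. Among all functions inserted so far, let $L$ maximize $\nu[|L|]$, and call the maximum $M$. Let $\Gamma$ be the sum of the currently active functions. Let $\Gamma_0$ and $\Psi_0$ be the values of this sum and of the potential just before the term for $L$ was added to $\chi$.

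Since that insertion, withdrawals have outnumbered insertions by at most $k$. So $\Psi\ge\Psi_0-k\lambda^2$. By construction,
$$\chi\ge e^{-\Gamma}\qquad\text{and}\qquad\chi\ge\exp\big(q|L|-\Lambda-\Psi_0+\Gamma_0-\Gamma\big).$$
Each of $\Gamma$ and $\Gamma_0$ is a sum of at most $k$ inserted functions. Jensen's inequality therefore gives
$$\Psi\le kM\qquad\text{and}\qquad(q-2k)M\le\Lambda+\Psi_0-\Psi.$$
As $q=3k$, we obtain $\Psi\le\Lambda+k\lambda^2$, which proves the claim.

By (7), the search ends after $O^*(1)$ moves. The final node thus has length $O^*(\sqrt d)$ and mass $e^{-O^*(\sqrt d)}$. At this node every inactive index has $\nu(C_j)\ge1-e^{-4\lambda}$. Every active index has $\nu(C_j)\le\nu[e^{-L_j}]\le e^{-4\lambda}$, because $L_j\le0$ on $C_j$. A union bound completes the proof of Theorem 2. ∎

## 4 Learning algorithms

A *$k$-polytope classifier* is a function $f:\Omega\to\{\pm1\}$ for which there are $k$ polytopes such that, on each of their regions, $f=\operatorname{sign}(P-1/2)$ for some facet $P$ depending on the region. Constant facets give all Boolean functions of the polytopes. General facets give piecewise-linear classifiers.

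**Theorem 3.** Under every distribution on $\Omega$, $k$-polytope classifiers can be learned to error $\varepsilon$, with probability at least $1-\delta$, in time
$$\exp\big(\sqrt d\,(k+\log(dWF))^{O(1)}\big)\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$
The hypothesis can be evaluated within the same time bound.

*Proof.* Take $c\ge3\lambda$ from Theorem 2. For any multiset $X$, consider the node that the theorem provides, and the facet $P$ of its dominant region. Then
$$\nu[f\cdot(P-\tfrac12)]\ge\tfrac12(1-e^{-3\lambda})-2Ne^{-3\lambda}\ge\tfrac14.$$
The coefficient vector of $P-1/2$ has norm at most $2W\sqrt{d+1}$. Looking at this node's coordinates in (3), we get
$$\Big|\frac1n\sum_{x\in X}f(x)\phi_X(x)\Big|\ge\frac{e^{-2c}}{8W^2(d+1)}\ge e^{-3c}.\tag{8}$$

We turn (8) into a predictor by leaving one point out, in the spirit of the reduction from learning to refutation of Vadhan (2017). Let $n=\lceil2e^{6c}\rceil$, and draw labeled examples $x_1,\dots,x_{n-1}$. Given a query $x$, form the multiset $X=\{x_1,\dots,x_{n-1},x\}$ and compute
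$$g(x)=\frac1{n-1}\sum_{i<n}f(x_i)\,\langle\phi_X(x_i),\phi_X(x)\rangle\in[-1,1].$$
The embedding depends only on the unlabeled multiset. For a random query the $n$ points are exchangeable, so (8) gives
$$\mathbb E[f(x)g(x)]\ge\frac{n^2e^{-6c}-n}{n(n-1)}\ge\alpha:=\tfrac12e^{-6c}.$$

Thresholding $g$ at a uniform point of $[-1,1]$ gives a Boolean hypothesis with the same expected correlation. With probability at least $\alpha/2$ over the sample and the threshold, its correlation with $f$ is at least $\alpha/2$. Repeating and validating on fresh examples yields a weak learner with advantage $\Omega(\alpha)$ under every distribution, in time $e^{O^*(\sqrt d)}$.

Boosting converts such a weak learner into an $(\varepsilon,\delta)$-learner with overhead polynomial in $1/\alpha$, $1/\varepsilon$ and $\log(1/\delta)$ (Schapire, 1990; Freund, 1995). ∎

**Real inputs with a margin.** Now let the data lie in the unit ball. Let the polytopes, and the halfspaces used on their regions, be given by real inequalities $\langle w,x\rangle\le b$ with $|w|=1$. We say that the *margin* is $\gamma\in(0,1]$ if, for each polytope, almost every point either belongs to it or violates one of its inequalities by at least $\gamma$. We require the same of the halfspace used on the point's region.

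**Corollary 1.** Under every distribution with margin $\gamma$, such classifiers can be learned in time
$$\exp\big(\sqrt d\,(k+\log(2dF/\gamma))^{O(1)}\big)\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$

*Proof.* We may assume $|b|\le2$. Let $S=\lceil8\sqrt d/\gamma\rceil$, and round $Sx$, $Sw$ and $S^2(b+\gamma/2)$ to integers coordinatewise. The resulting facet value differs from $S^2(\langle w,x\rangle-b-\gamma/2)$ by at most
$$S\sqrt d+d/4+1/2\le S^2\gamma/4.$$
So satisfied inequalities remain satisfied, and violations of size $\gamma$ remain violations. Memberships and labels are preserved, and Theorem 3 applies with $W=O(d/\gamma^2)$. ∎

## 5 Discussion and future work

Several polytopes can be learned with the same power of the dimension in the exponent as one, and the exponent depends only polylogarithmically on the number of facets. The result is asymptotic. The hidden power of $\lambda$ is very large, and we have not tried to reduce it.

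Three questions remain open here. Our proof needs a margin or bounded precision, and it would be interesting to remove this assumption. We treat only the realizable case, so agnostic learning of polytopes with many facets is not addressed. Finally, the result does not decide whether a constant number of halfspaces can be learned in polynomial time.

## A Nets for third moments

This appendix proves Lemma 2.

**Matrix inequalities.** We use two facts about symmetric $d\times d$ matrices. For fixed $K_i$, independent uniform signs $z_i$, and a positive integer $r$, the noncommutative Khintchine inequality (Buchholz, 2001) gives
$$\mathbb E\operatorname{tr}\Big(\sum_iz_iK_i\Big)^{2r}\le(2r)^r\operatorname{tr}\Big(\sum_iK_i^2\Big)^r.$$
The left side is unchanged if the signs are only $2r$-wise independent.

For $t$ independent matrices of mean zero and norm at most $M$, the matrix Hoeffding inequality (Tropp, 2012) bounds the probability that their sum has norm at least $u$ by $2d\exp(-u^2/(8tM^2))$.

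**The list.** Choose $t$ vectors from $\mathcal Z\cup(-\mathcal Z)\cup\{0\}$, and let $\tilde v$ be their average. Take orthonormal eigenvectors of $K(\tilde v)$ for its $\min(t,d)$ eigenvalues of largest absolute value. Include in $\mathcal N_t$ every linear combination of them whose coefficients are multiples of $\sqrt T/t$ in $[-\sqrt T,\sqrt T]$. In all, there are at most $((2|\mathcal Z|+1)(2t+1))^t=e^{O^*(t)}$ vectors.

**The approximation.** By symmetry of the third moments,
$$u^\top\Big(\sum_iK(e_i)^2\Big)u=\|K(u)\|_F^2\le T|u|^2.$$
Call $z\in\mathcal Z$ *good* if $\|K(z)\|\le4\lambda\sqrt T$. The Khintchine inequality with $r=\lambda^2$ shows that all but a fraction $d\,8^{-\lambda^2}$ of $\mathcal Z$ is good.

Given $|v|\le1$, put $v_0=\mathbb E_z[\langle z,v\rangle z\,1_{\text{good}}]$. Bessel's inequality gives $|v-v_0|^2\le d^2\,8^{-\lambda^2}\le1/t$. Since $\mathbb E_z|\langle z,v\rangle|\le1$, the vector $v_0$ is the mean of a distribution on $0$, the good vectors and their negatives. Sample $t$ times from this distribution. By the matrix Hoeffding inequality, some average $\tilde v$ satisfies
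$$\|K(\tilde v)-K(v)\|\le\Delta=O\big(\lambda^{3/2}\sqrt{T/t}\big).$$

Since $\|K(v)\|_F^2\le T$, all singular values of $K(v)$ after the first $t$ are at most $\sqrt{T/t}$. Those of $K(\tilde v)$ are therefore at most $\Delta+\sqrt{T/t}$. So for $|v'|\le1$, the vector $K(v)v'$ lies within $2\Delta+\sqrt{T/t}$ of the span of the chosen eigenvectors. Its projection onto that span has norm at most $\sqrt T$, and rounding the coefficients adds an error of at most $\sqrt{T/t}$. The total error is at most $\lambda^2\sqrt{T/t}$. ∎
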